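\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Prb}{\mathbb{P}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\F}{\mathcal{F}}
\newcommand*{\G}{\mathcal{G}}
\newcommand*{\eps}{\varepsilon_d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Stay Long Enough -- A Fourth-Root Law for User Patience\\ in a Gaussian Model of Popularity Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the popularity bias model of Shashidhar et al., the walk-up rate of a user class rises by $\delta$ after a correct prediction and falls by $\delta$ after a wrong one. Their analysis uses an ordinary differential equation (ODE) in which the recommender has always finished learning. We ask how large the \emph{patience} $N=1/\delta$ must be for the users to outlast the learning. We study two Gaussian classes in high dimension $d$, with identity covariance, nearly orthogonal means of fixed length and niche share $q\ge d^{-1/10}$. The learner starts from zero, and the step sizes stay constant while it learns and decay afterwards. Here the ODE retains both classes. The stochastic process does so with probability tending to one if and only if $N\gg(d/q)^{1/4}$, and it loses only the niche when $d^{1/4}\ll N\ll(d/q)^{1/4}$. Inverse-frequency class weights have the same threshold and lose the \emph{majority} instead. Square-root weights lower the threshold to $d^{1/4}$, and no training algorithm for classifiers without an intercept does better. For arbitrary classifiers the threshold is $(qd)^{1/4}$, up to a logarithmic factor.
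\end{abstract}

\section{Introduction}
A recommendation system (RS) learns from the users who keep returning to it, and users return when it serves them well. Shashidhar et al.\ \cite{stay} model this loop with a majority class, a niche class and an online least-squares classifier. Each class has a \emph{walk-up rate} in $[0,1]$ that moves up or down by a step $\delta$ whenever one of its users is classified correctly or wrongly. Assuming that users react much more slowly than the RS learns, they reduce the process to an ODE. In this ODE the classes cannot both disappear, and for isotropic features both stay whenever their means have a negative inner product.

However, a new RS is hardly better than a coin. With $d$ features it needs on the order of $d$ visits to gain a constant advantage. Meanwhile the walk-up rates perform almost unbiased random walks, and a class that reaches $0$ never returns. This raises a question that the ODE cannot answer: \emph{how patient must the users be?} We measure patience by $N=1/\delta$, the net number of mistakes that takes a class from full engagement to none.

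We answer the question for large $d$, for classes with identity covariance and nearly orthogonal means of fixed length, and for a niche share $q\in[d^{-1/10},1/2]$. The learner starts from zero, and the step sizes are constant during its learning time and then decay as required in \cite{stay}. The ODE retains both classes in all these instances, so every loss is an effect that it misses.

One might expect that $\delta$ must be small compared with the learning rate $\eta$, which is of order at most $1/d$. In fact the ratio $\delta/\eta$ plays no role in this setting. The governing parameter is
\[
\Lambda=N^4/d .
\]
We prove four results. First, if $\Lambda\to0$, then every training algorithm for classifiers without an intercept loses both classes with probability tending to one (Theorem~\ref{thm:all}). Second, gradient descent with class weights divides $\Lambda$ between the classes, as $\Lambda=\Lambda_1+\Lambda_{-1}$. Up to constant factors and a negligible error, it loses a class with probability $\exp(-\Theta(\min_i\Lambda_i^{1/3}))$ (Theorem~\ref{thm:sgd}). Third, the mitigation criterion of \cite{stay}, equal error rates, is harmful at launch. Without an intercept, a learner that meets it throughout loses the majority with probability tending to one if $q\Lambda\to0$ (Theorem~\ref{thm:equal}). Fourth, we find the threshold for arbitrary prediction rules up to a logarithmic factor (Theorem~\ref{thm:any}). The bounds over all algorithms average over the unknown orientation of the means. Table~\ref{tab} collects the thresholds.

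\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Learner & Threshold for $N$ & Outcome if $d^{1/4}\ll N\ll(d/q)^{1/4}$\\
\midrule
Unweighted, as in \cite{stay} & $(d/q)^{1/4}$ & only the niche is lost\\
Class weights $1/\text{share}$ & $(d/q)^{1/4}$ & only the majority is lost\\
Class weights $1/\sqrt{\text{share}}$ & $d^{1/4}$ & both are retained\\
Best without an intercept & $d^{1/4}$ & both are retained\\
Best of all & $(qd)^{1/4}$, up to $\log^{3/4}d$ & both are retained\\
\bottomrule
\end{tabular}
\caption{Under Assumptions~\ref{ass:feat} and~\ref{ass:step}, the probability of retaining both classes tends to one exactly when $N/\text{threshold}\to\infty$ (in the last row, up to the stated factor).}
\label{tab}
\end{table}

\section{Related Work}
The closest work is \cite{stay}, whose theorems concern the ODE and are not contradicted by ours. Retention under retraining is also studied in \cite{hashimoto,zhang,dean,saig}, and Zhang et al.\ \cite{zhang} show that fairness constraints can worsen it. Those analyses describe the population by deterministic dynamics. Schmit and Johari \cite{schmit} study a learner whose user leaves when an unknown threshold is crossed. Lamberton, Pag\`es and Tarr\`es \cite{lpt} show that a stochastic approximation can be captured by a boundary point that repels its ODE. Lock-in bounds \cite{borkar,pattathil} give sufficient conditions for following the ODE once the iterates are in a basin of attraction at a late time. We start at time zero and obtain bounds in both directions.

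Several ingredients are known. Noise accumulation in linear classifiers is classical \cite{fan}. So is the fact that about $\sqrt d$ samples are needed to detect a Gaussian mean of fixed length \cite{ingster}, and a classifier's accuracy can serve as the test \cite{kim}. Our condition $N^2\gg\sqrt d$ reflects this detection threshold, and our lower bound uses the change of measure from that literature. Square-root sampling is an established heuristic for long-tailed data \cite{mahajan}, and optimal class weights and margins for a fixed high-dimensional training set are derived in \cite{stromberg,lyu}. We know of no earlier result that determines the patience a learner needs as a function of dimension and imbalance.

\section{Dynamic Model Formulation}\label{sec:model}

\paragraph{Arrival dynamics.}
Class $+1$ has share $p_1=p$ and class $-1$ has share $p_{-1}=q=1-p\le1/2$. At time $t=0,1,\dots$ a user of class $y_t=i$ arrives with probability $p_i\alpha_{i,t}$, and otherwise $y_t=0$. Put $\chi_{i,t}=+1$ if a class-$i$ user arrives and is classified correctly, $\chi_{i,t}=-1$ if one arrives and is misclassified, and $\chi_{i,t}=0$ otherwise. With $\Gamma$ the projection onto $[0,1]$,
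\[
\alpha_{i,t+1}=\Gamma(\alpha_{i,t}+\delta_t\chi_{i,t}),\qquad \alpha_{i,0}=1/2 .
\]
We write $n_{i,t}$ for the number of class-$i$ arrivals before time $t$, and $\hat p_{i,t}$ for the accuracy on class $i$ of the classifier used at time $t$.

\paragraph{User features.}
We work in the isotropic case of \cite{stay}, with unrelated tastes.

\begin{assumption}\label{ass:feat}
Given $y_t=i$, the feature vector is $X_t\sim\mathcal N(\mu_i,I_d)$, independently of the past. The lengths $r_i=\|\mu_i\|>0$ are fixed, $|\langle\mu_1,\mu_{-1}\rangle|\le d^{-1/3}$, and $q\ge d^{-1/10}$.
\end{assumption}

Two independent random directions have an inner product of order $d^{-1/2}$, so they typically satisfy the condition on the means.

\paragraph{Parameter updates.}
For $\gamma\in[0,1]$, give class $i$ the weight $\omega_i=p_i^{-\gamma}/(p^{1-\gamma}+q^{1-\gamma})$, and put $\omega_0=0$. The \emph{gradient learner} predicts $\operatorname{sign}(\theta_t^\top X_t)$, breaks ties with a fair coin, and descends the weighted squared error with ridge parameter $\lambda>0$. Writing $Z_t=y_tX_t$,
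\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t+\eta_tG_t,\qquad G_t=\omega_{y_t}(1-\theta_t^\top Z_t)Z_t-\lambda\theta_t,\qquad\theta_0=0 .
\end{equation}
The learner of \cite{stay} is $\gamma=0$, and inverse-frequency weighting is $\gamma=1$. Define
\begin{equation}\label{eq:share}
S=\sum_ip_i\omega_i^2,\qquad
\pi_i=\frac{p_i\omega_i^2}{S}=\frac{p_i^{1-2\gamma}}{p^{1-2\gamma}+q^{1-2\gamma}},\qquad
\Lambda_i=\pi_i\Lambda .
\end{equation}
Thus $\pi_i$ is the share of the gradient noise due to class $i$. Note that $\pi_i\ge q$, and that $\min_i\pi_i$ is within a factor $2$ of $q^{|1-2\gamma|}$.

\paragraph{General learners.}
A \emph{learner} chooses, from past observations and its own randomness, a measurable $g_t:\R^d\to[0,1]$, and predicts $+1$ with probability $g_t(X_t)$. It is \emph{odd} if always $g_t(-x)=1-g_t(x)$. Every algorithm for training the classifier $\operatorname{sign}(\theta^\top x)$ is odd. A general learner may know all parameters except the orientation of the means. In statements about such learners, $(\mu_1,\mu_{-1})$ is a uniformly random rotation of a fixed pair. Since \eqref{eq:sgd} commutes with rotations, these statements hold for the gradient learner with every fixed pair.

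\subsection{Two Time Scales and User Patience}

\begin{assumption}\label{ass:step}
The patience $N=1/\delta$ is an even integer. For fixed $1/2<\beta<\beta'\le1$ and some $T\in[d,d^2]$,
\[
\eta_t=\eta\min\{1,(T/t)^{\beta}\},\qquad\delta_t=\delta\min\{1,(T/t)^{\beta'}\}.
\]
For the gradient learner, $1/T\le\eta\le c_0/(d\,\omega_{-1})$, where $c_0\le1$ is a small constant depending on $r_1,r_{-1},\lambda$.
\end{assumption}

The upper bound on $\eta$ keeps \eqref{eq:sgd} stable. The lower bound says that the users do not stop reacting before the learning time $1/\eta$ has passed. Both sequences have infinite sums and finite sums of squares, and $\delta_t/\eta_t\to0$. These are the step-size conditions of \cite{stay}.

We call class $i$ \emph{lost} if $\alpha_{i,d}=0$, in which case it stays at $0$ forever. We call it \emph{retained} if $\alpha_{i,t}\ge1/4$ for all $t$ and $\alpha_{i,t}\to1$.

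Throughout, $c,C>0$ are constants that depend only on $r_1,r_{-1},\lambda,\beta,\beta'$ and may change between lines, and $d$ is larger than such a constant. We write $\eps$ for any quantity bounded by $C\exp(-d^{c})$. An event is \emph{overwhelming} if it has probability at least $1-\eps$. All estimates are uniform in $N,q,\gamma,\eta$ and $T$.

\subsection{Characterizing the Learning Curve}
The ODE of \cite{stay} is $\dot\alpha_i=p_i\alpha_i(2\hat p_i-1)$, capped at $1$, where $\hat p_i$ is the accuracy of the minimiser $\theta^*(\alpha)$ of the expected loss.

\begin{lemma}\label{lem:ode}
Under Assumption~\ref{ass:feat}, for every $\gamma\in[0,1]$, the ODE started at $(1/2,1/2)$ converges to $(1,1)$.
\end{lemma}

For the actual iterates, put $m_i=i\mu_i$ and $z_{i,t}=m_i^\top\theta_t/\|\theta_t\|$. Then $\hat p_{i,t}=\Phi(z_{i,t})$, where $\Phi$ is the standard normal distribution function. Let $t_0=\lceil d^{0.22}\rceil$ and $t_1=\lfloor d^{0.99}\rfloor$.

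\begin{lemma}\label{lem:margin}
Under Assumptions~\ref{ass:feat} and~\ref{ass:step}, let $\theta_t$ follow \eqref{eq:sgd}, with predictions made by any rule. On an overwhelming event, the following hold for both $i$ and all $t\ge t_0$.
\begin{enumerate}
\item[(a)] If $\alpha_{i,s}\ge1/4$ for all $s<t$, then $z_{i,t}\ge c\min\{\sqrt{\pi_ip_it/d},\,q\}$.
\item[(b)] If $t\le t_1$, $\pi_i\le1/2$ and $\alpha_{-i,s}\ge1/4$ for all $s<t$, then $z_{i,t}\le C(\sqrt{\pi_in_{i,t}/d}+d^{-1/3})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:info}
Under Assumption~\ref{ass:feat}, take any learner and let $F_t(\mu)=\E_\xi\, g_t(\mu+\xi)$ with $\xi\sim\mathcal N(0,I_d)$. On an overwhelming event, for both $i$ and all $t\le d$,
\[
|F_t(\mu_i)-F_t(0)|\le C\big(\sqrt{n_{i,t}/d}+d^{-1/3}\big).
\]
\end{lemma}

Here $\hat p_{1,t}=F_t(\mu_1)$ and $\hat p_{-1,t}=1-F_t(\mu_{-1})$. For an odd learner, $F_t(0)=1/2$.

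\paragraph{Proof sketch.}
Early on, $\theta_t$ is close to $\eta\sum_{s<t}\omega_{y_s}Z_s$. Its component along $m_i$ has order $\eta\omega_in_{i,t}$ and its length has order $\eta\sqrt{dSt}$, so $\eta$ cancels. Lemma~\ref{lem:info} compares the process with one in which class $i$ carries no signal. The three lemmas are proved in supplementary Sections~\ref{sec:A} and~\ref{sec:B}.

\section{Retention Analysis}

\subsection{Simultaneous User Drop-off}
The ODE excludes the outcome $(0,0)$. For impatient users it is the typical outcome, however the classifier is trained.

\begin{theorem}\label{thm:all}
Under Assumptions~\ref{ass:feat} and~\ref{ass:step}, for every odd learner and each class $i$,
\[
\Prb(i\text{ is not lost})\le Ce^{-c/\Lambda}+\eps,\qquad
\Prb(i\text{ is lost})\ge c\,e^{-C\Lambda^{1/3}}-\eps .
\]
\end{theorem}

\paragraph{Intuition}
After $n$ visits the walk has bias at most about $\sqrt{n/d}$. An unbiased walk reaches $0$ in about $N^2$ visits, and only a bias above $1/N$ can prevent this. The comparison $\sqrt{N^2/d}\gg1/N$ is the condition $\Lambda\gg1$. For large $\Lambda$, a class can still be lost by a run of bad luck in its first $N^2\Lambda^{-1/3}$ visits.

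\paragraph{Proof sketch}
Lemma~\ref{lem:info} lets us dominate the outcomes by independent coin flips, which we group into blocks on which the bias is negligible. See supplementary Sections~\ref{sec:C} and~\ref{sec:D}.

\subsection{Popularity Bias and Symmetric Retention}
The gradient learner attains the rate in the second bound of Theorem~\ref{thm:all}, with $\Lambda$ replaced by the part that each class receives.

\begin{theorem}\label{thm:sgd}
Under Assumptions~\ref{ass:feat} and~\ref{ass:step}, the gradient learner with $\gamma\in[0,1]$ satisfies, for each class $i$,
\begin{align}
\Prb(i\text{ is not retained})&\le Ce^{-c\Lambda_i^{1/3}}+\eps,\label{eq:a}\\
\Prb(i\text{ is not lost})&\le Ce^{-c/\Lambda_i}+Ce^{-c\Lambda^{1/3}}+\eps.\label{eq:b}
\end{align}
Moreover, with $\Lambda_*=\min_i\Lambda_i$,
\begin{equation}\label{eq:c}
\Prb(\text{some class is lost})\ge c\,e^{-C\Lambda_*^{1/3}}-\eps .
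\end{equation}
Hence, as $d\to\infty$, both classes are retained with probability tending to one if and only if $q^{|1-2\gamma|}N^4/d\to\infty$.
\end{theorem}

\paragraph{Intuition}
Every visit adds $d$ dimensions of noise to the shared classifier, but adds signal only for the visitor's class. Without weights, the majority's noise hides the niche's signal. With inverse-frequency weights, the amplified niche noise hides the majority's signal. The shares \eqref{eq:share} are equal at $\gamma=1/2$. There $\Lambda_*=\Lambda/2$, so by Theorem~\ref{thm:all} square-root weights are optimal among odd learners, up to the constants and the error $\eps$.

\paragraph{Proof sketch}
For \eqref{eq:a}, we cut time into blocks of equal total drift. By Lemma~\ref{lem:margin}(a), during learning the noise beats the drift in block $k$ with probability at most $2\exp(-c(k\Lambda_i)^{1/3})$. The other bounds use Lemma~\ref{lem:margin}(b). See supplementary Section~\ref{sec:D}.

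\medskip
Substituting powers of $d$ in Theorems~\ref{thm:all} and~\ref{thm:sgd} shows that all four corners occur, although the ODE always gives $(1,1)$.

\begin{corollary}\label{cor:phase}
Under Assumptions~\ref{ass:feat} and~\ref{ass:step}, fix $\gamma\in[0,1]$, $a\ge0$ and $0<b\le1/10$. Let $N\asymp d^{a}$, $q=d^{-b}$ and $a^*=(1+b|1-2\gamma|)/4$. For the gradient learner, with probability tending to one as $d\to\infty$,
\[
\lim_{t\to\infty}(\alpha_{1,t},\alpha_{-1,t})=
\begin{cases}
(0,0)&\text{if }a<1/4,\\
(1,0)&\text{if }1/4<a<a^*\text{ and }\gamma<1/2,\\
(0,1)&\text{if }1/4<a<a^*\text{ and }\gamma>1/2,\\
(1,1)&\text{if }a>a^* .
\end{cases}
\]
\end{corollary}

\subsection{The Cost of Equal Error Rates}
The loss of the majority is not peculiar to inverse-frequency weights. It follows from the criterion of equal error rates, however that is implemented with an odd rule.

\begin{theorem}\label{thm:equal}
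Under Assumptions~\ref{ass:feat} and~\ref{ass:step}, for every odd learner,
\[
\Prb\big(\text{the majority is not lost, and }\hat p_{1,t}\le\hat p_{-1,t}+d^{-1/3}\text{ for all }t\le d\big)\le Ce^{-c/(q\Lambda)}+\eps .
\]
\end{theorem}

\paragraph{Intuition}
The criterion lets the majority's accuracy rise only as fast as niche data arrive. But the majority visits about $1/q$ times as often, and so uses up its patience that much sooner.

\paragraph{Proof sketch}
Until a time of order $d\delta^2/q$, the process $\sqrt{\alpha_{1,t}}$ has drift at most $-c\delta^2$. See supplementary Section~\ref{sec:D}.

\subsection{Beyond Odd Classifiers}
An intercept can move accuracy from one class to the other. This turns imbalance into an advantage, but it does not change the exponent of $d$.

\begin{theorem}\label{thm:any}
Under Assumptions~\ref{ass:feat} and~\ref{ass:step}, every learner satisfies
\[
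\Prb(\text{neither class is lost})\le Ce^{-cq/\Lambda}+\eps .
\]
Conversely, suppose that $\Lambda/(q\log^3d)\to\infty$. Run \eqref{eq:sgd} with $\gamma=0$ and predict $+1$ when $\theta_t^\top X_t>\tau_t\|\theta_t\|$. For a deterministic sequence $\tau_t$ that changes value once, both classes are retained with probability tending to one.
\end{theorem}

\paragraph{Intuition}
The RS first favours the majority slightly. The niche visits too rarely to be driven away during this period. Once the majority has been learned well enough, the RS favours the niche instead.

\paragraph{Proof sketch}
In the drift of $\alpha_{1,t}^{q/2}\alpha_{-1,t}^{p/2}$, a transfer of accuracy between the classes cancels, while concavity contributes a negative term. The converse uses Lemma~\ref{lem:margin}(a). See supplementary Section~\ref{sec:D}.

\section{Conclusion \& Future Work}
For isotropic classes with unrelated tastes, a cold-started RS needs a patience that grows as the fourth root of the dimension. Gradient noise alone then produces a popularity bias that is absent from the ODE. Full class balancing reverses this bias, and square-root weights remove it at the level of the threshold.

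Our results are asymptotic, and we have not optimised the constants or the restriction $q\ge d^{-1/10}$. They rely on the rule of \cite{stay} that a success and a mistake move the walk-up rate equally. Correlated means, general covariances, random initialisation and the exact limiting probabilities at fixed $\Lambda$ remain open.

\appendix
\section*{Supplementary Material}
Let $r=\max_ir_i$, and let $\F_t$ be generated by the means and everything that happens before the arrival at time $t$. We use three standard inequalities.
\begin{itemize}
\item (Burkholder \cite{burkholder}, with Minkowski's inequality.) Martingale differences satisfy $\|\sum_sD_s\|_k\le k(\sum_s\|D_s\|_k^2)^{1/2}$ for $k\ge2$, where $\|\cdot\|_k$ is the $L^k$ norm.
\item (Freedman \cite{freedman}.) A martingale started at $0$, with increments bounded by $b$ and total conditional variance at most $v$, satisfies $\Prb(\max_t|M_t|\ge x)\le2\exp(-x^2/(2v+2bx))$.
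\item (L\'evy; see \cite{ledoux}.) A $1$-Lipschitz function of a uniform point on a sphere of radius at most $r$ in $\R^{d-1}$ differs from its mean by more than $x$ with probability at most $Ce^{-cdx^2}$.
\end{itemize}

\section{The Gradient Learner}\label{sec:A}
Write $\bar\omega=\omega_{-1}$ for the larger weight. The definitions give
\begin{equation}\label{eq:weights}
\sum_ip_i\omega_i=1,\qquad q\le q\bar\omega\le p_i\omega_i\le1,\qquad\max\{1,q\bar\omega^2\}\le S\le\bar\omega,\qquad\eta dS\le c_0 .
\end{equation}
Put $\ell_t=\min\{1,\eta\max(t,t_0)\}$ and $L_t=(d+t)^{1/400}$. Uniformly in $t\ge0$, as $d\to\infty$,
\begin{equation}\label{eq:small}
L_t\sqrt{\eta_t\ell_t}=o(q\ell_t).
\end{equation}
Indeed, for $t\le d^2$ we have $\eta_t/\ell_t\le1/t_0$, so $L_t\sqrt{\eta_t/\ell_t}\le2d^{-0.105}$. For $t>d^2$ we have $\ell_t=1$ and $\eta_t\le d^{-1}(d^2/t)^{1/2}=t^{-1/2}$.

A recursion $x_{t+1}=(1-\eta_th_t)x_t+\eta_t(f_t+D_t)$ with $x_0=0$ has the solution
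\begin{equation}\label{eq:solve}
x_t=\sum_{s<t}\kappa_{s,t}(f_s+D_s),\qquad\kappa_{s,t}=\eta_s\Pi_{s,t},\qquad\Pi_{s,t}=\prod_{s<j<t}(1-\eta_jh_j).
\end{equation}
Below we always have $\lambda\le h_s\le2\lambda+2+r^2$. Telescoping gives $\sum_{s<t}\kappa_{s,t}h_s=1-\prod_{s<t}(1-\eta_sh_s)$. Also $\min\{1,\sum_{s<t}\eta_s\}=\min\{1,\eta t\}$, because $\eta T\ge1$. Therefore
\begin{equation}\label{eq:kappa}
\sum_{s<t}\kappa_{s,t}\le\min\Big\{C\ell_t,\frac1{\inf_sh_s}\Big\}\quad\text{for all }t,\qquad
\sum_{s<t}\kappa_{s,t}\ge c\ell_t\quad\text{for }t\ge t_0 .
\end{equation}

\begin{lemma}\label{lem:noise}
Let $D_t$ be martingale differences with $\|D_t\|_k\le k^2B_t$ for all $k\ge2$, where $B_t$ is deterministic and nondecreasing. On an overwhelming event, for all $t$ and all sequences $h_s$ in the above range,
\[
\Big|\sum_{s<t}\kappa_{s,t}D_s\Big|\le CB_tL_t\sqrt{\eta_t\ell_t}=o(qB_t\ell_t).
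\]
\end{lemma}

\begin{proof}
Fix $s<t$. By Burkholder's and Markov's inequalities with $k=(L_t/e)^{1/3}$, the bound
\[
\Big|\sum_{s\le j<t}\eta_jD_j\Big|\le B_tL_t\Big(\sum_{s\le j<t}\eta_j^2\Big)^{1/2}
\]
fails with probability at most $e^{-k}$. These probabilities sum to $\eps$ over all $s<t$. Set $\Pi_{-1,t}=0$. Summation by parts gives
\[
\sum_{s<t}\kappa_{s,t}D_s=\sum_{s<t}(\Pi_{s,t}-\Pi_{s-1,t})\sum_{s\le j<t}\eta_jD_j .
\]
The weights are nonnegative and sum to $1$. By Jensen's inequality, the absolute value is at most $B_tL_t(\sum_{s<t}\eta_s\kappa_{s,t})^{1/2}$.

It remains to show that $\sum_{s<t}\eta_s\kappa_{s,t}\le C\eta_t\ell_t$. If $t\le4T$ or $s\ge t/2$, then $\eta_s\le4\eta_t$, and \eqref{eq:kappa} applies. If $t>4T$, then $\ell_t=1$ and the terms with $s<t/2$ contribute at most $(\eta/\lambda)\exp(-\lambda\eta_t\lfloor t/2\rfloor)$. This is at most $C\eta_t$, since $t\eta_t\ge(t/T)^{1-\beta}$.
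\end{proof}

Put $u_{i,t}=m_i^\top\theta_t$, $R_t=\|\theta_t\|^2$, $w_{i,t}=p_i\omega_i\alpha_{i,t}$ and $W_t=\sum_iw_{i,t}\le1$. Given $y_t=j$ we have $Z_t\sim\mathcal N(m_j,I)$, so
\begin{equation}\label{eq:drift}
\E[G_t\mid\F_t]=\sum_jw_{j,t}(1-u_{j,t})m_j-(\lambda+W_t)\theta_t .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ode}]
At $\theta^*(\alpha)$ the right side of \eqref{eq:drift} vanishes. Comparing its loss with that of $\theta=0$ gives $\|\theta^*\|^2\le1/\lambda$. Taking the inner product with $m_i$ yields
\[
(\lambda+W+w_ir_i^2)\,m_i^\top\theta^*=w_ir_i^2+O(d^{-1/3}).
\]
On $[1/2,1]^2$ we have $w_i\ge q/2$, so this is positive. By compactness, both rates increase at a speed bounded below until they reach $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
\emph{Step 1: the length of $\theta_t$.}
Let $\bar R_t=\eta dS\ell_t+\ell_t^2\le2$. Let $\sigma$ be the first time that $R_t>\min\{1/\lambda,K\bar R_t\}$, where $K$ is a constant chosen below. By \eqref{eq:drift}, $R_t$ has the form \eqref{eq:solve} with
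\[
h_t=2\lambda+2W_t,\qquad f_t=2\sum_jw_{j,t}(u_{j,t}-u_{j,t}^2)+\eta_t\E[\|G_t\|^2\mid\F_t],
\]
where $D_t$ is $2\theta_t^\top G_t+\eta_t\|G_t\|^2$ minus its conditional mean.

For $t<\sigma$, the conditional $L^k$ norms of $1-\theta_t^\top Z_t$, $\theta_t^\top Z_t$ and $\|Z_t\|$ are at most $C\sqrt k$, $C\sqrt{kR_t}$ and $C\sqrt{kd}$. By H\"older's inequality, $\E[\|G_t\|^2\mid\F_t]\le C_1dS$ with $C_1$ depending only on $r,\lambda$. In the same way, Lemma~\ref{lem:noise} applies to $D_t\mathbf 1\{t<\sigma\}$ with
\[
B_t=C\big(\bar\omega\sqrt{K\bar R_t}+\eta d\bar\omega^2\big).
\]
By \eqref{eq:weights} and $\ell_t\le\sqrt{\bar R_t}$, on an overwhelming event
\begin{equation}\label{eq:R}
R_t=\sum_{s<t}\kappa_{s,t}f_s+o(\bar R_t)\qquad\text{for all }t\le\sigma .
\end{equation}
Take $c_0\le1/(2C_1)$. Since $u-u^2\le1/4$, we get $f_s\le1$, and so $R_t\le1/(2\lambda)+o(1)$ by \eqref{eq:kappa}. Also $f_s\le2r\sqrt{K\bar R_t}+C_1\eta dS$, so $R_t\le(C(\sqrt K+1)+o(1))\bar R_t$ with $C$ independent of $K$. For a large constant $K$, these two bounds at $t=\sigma$ contradict the definition of $\sigma$. Hence $\sigma=\infty$ on this event.

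\emph{Step 2: the signal.}
By \eqref{eq:drift}, $u_{i,t}$ has the form \eqref{eq:solve} with $h_t=\lambda+W_t+w_{i,t}r_i^2$ and
\[
f_t=w_{i,t}r_i^2+w_{-i,t}(1-u_{-i,t})\,m_1^\top m_{-1}.
\]
Lemma~\ref{lem:noise} applies to its noise, stopped at $\sigma$, with $B_t=C\bar\omega$. So on an overwhelming event, for all $t$,
\begin{equation}\label{eq:u}
u_{i,t}=r_i^2\sum_{s<t}\kappa_{s,t}w_{i,s}+O\big(d^{-1/3}\ell_t+\bar\omega L_t\sqrt{\eta_t\ell_t}\big).
\end{equation}
By \eqref{eq:weights} and \eqref{eq:small}, the error is $o(p_i\omega_i\ell_t)$. In particular $|u_{i,t}|\le C\ell_t$.

Under the hypothesis of (a), \eqref{eq:kappa} and \eqref{eq:u} give $u_{i,t}\ge cp_i\omega_i\ell_t$. Step~1 gives $R_t\le2K\ell_t^2\max\{1,dS/t\}$. Thus $z_{i,t}\ge cp_i\omega_i\min\{\sqrt{t/(dS)},1\}$. This proves (a), as $(p_i\omega_i)^2/S=\pi_ip_i$ and $p_i\omega_i\ge q$.

\emph{Step 3: dilution.}
Assume the hypothesis of (b), so that $\ell_t=\eta t$. The component of $Z_s$ orthogonal to $\theta_s$ is conditionally independent of $\theta_s^\top Z_s$, given the class. For class $j$, the conditional mean of $(1-\theta_s^\top Z_s)^2$ is
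\[
(1-u_{j,s})^2+R_s\ge(1-u_{j,s})^2+u_{j,s}^2/r^2\ge1/(1+r^2).
\]
Keeping only this component and only class $-i$, we obtain for $s<t$
\[
\E[\|G_s\|^2\mid\F_s]\ge\frac{p_{-i}\omega_{-i}^2(d-1)}{4(1+r^2)}\ge cdS .
\]
Since $|u_{j,s}|\le C\eta t_1=o(\eta d)$, the forcing in \eqref{eq:R} is at least $c\eta dS$. As $\bar R_t\le2\eta^2dSt$, it follows that $R_t\ge c\eta^2dSt$.

Let $\bar n_t=\sum_{s<t}p_i\alpha_{i,s}\le p_it$. Using $\kappa_{s,t}\le\eta$ in \eqref{eq:u},
\[
z_{i,t}\le C\,\frac{\omega_i\bar n_t+td^{-1/3}+\bar\omega L_t\sqrt t}{\sqrt{dSt}}
\le C\Big(\sqrt{\pi_i\bar n_t/d}+d^{-1/3}+\frac{L_t}{\sqrt{qd}}\Big).
\]
The last fraction is at most $d^{-1/3}$. Finally, $\exp(\bar n_t/2-n_{i,t})$ is a supermartingale. So on an overwhelming event $\bar n_t\le2n_{i,t}+d^{1/3}$ for all $t$, which proves (b).
\end{proof}

\section{The Information Bound}\label{sec:B}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
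Condition on $\mu_{-i}$. Then $\mu_i$ is within $Cd^{-1/3}$ of its projection $\nu$ onto $\mu_{-i}^\perp$, and $\nu$ is uniform on a sphere of radius at most $r$ in that subspace.

First fix a function $g$ and the corresponding $F$. It is $1$-Lipschitz, because the total variation distance between $\mathcal N(\mu,I)$ and $\mathcal N(\mu',I)$ is at most $\|\mu-\mu'\|$. Let $\nu'$ be an independent copy of $\nu$. The $\chi^2$-divergence of the mixture $\E_\nu\mathcal N(\nu,I)$ from $\mathcal N(0,I)$ is
\[
\E e^{\langle\nu,\nu'\rangle}-1\le e^{r^4/(2(d-1))}-1,
\]
so $|\E_\nu F(\nu)-F(0)|\le Cd^{-1/2}$. L\'evy's inequality now gives
\begin{equation}\label{eq:levy}
\Prb_\nu\big(|F(\mu_i)-F(0)|>x+Cd^{-1/3}\big)\le Ce^{-cdx^2}.
\end{equation}

Let $\Prb_0$ be the law of the process in which class-$i$ features are drawn from $\mathcal N(0,I)$, with everything else unchanged. Under $\Prb_0$ the rule $g_t$ is independent of $\nu$, so \eqref{eq:levy} holds for $F_t$. The likelihood ratio of $\Prb$ to $\Prb_0$ on $\F_t$ is
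\[
\mathcal L_t=\prod_{s<t:\,y_s=i}\exp(\mu_i^\top X_s-r_i^2/2),
\]
and $\mathcal L_t^2\exp(-r_i^2n_{i,t})$ is a $\Prb_0$-martingale of mean $1$. By Cauchy--Schwarz,
\[
\Prb\big(n_{i,t}=n,\ |F_t(\mu_i)-F_t(0)|>x+Cd^{-1/3}\big)\le\big(Ce^{r^2n-cdx^2}\big)^{1/2}.
\]
Choose $x$ with $cdx^2=r^2n+d^{1/3}$, and sum over $n\le t\le d$ and both $i$.
\end{proof}

\section{The Walk-up Rates}\label{sec:C}
The lemmas of this section hold for every learner under Assumptions~\ref{ass:feat} and~\ref{ass:step}. Up to time $d$, the rates are multiples of $\delta$.

\begin{lemma}[Loss]\label{lem:loss}
Let $\pi\in[q,1]$ and $\Lambda'=\pi\Lambda$. Suppose that on an event $\G$,
\[
\hat p_{i,t}\le\tfrac12+C_2\big(\sqrt{\pi n_{i,t}/d}+d^{-1/3}\big)\qquad\text{for }t_0\le t\le t_1 .
\]
Then, with constants that also depend on $C_2$,
\begin{align*}
\Prb(i\text{ is lost})&\ge c\,e^{-C(\Lambda')^{1/3}}-\Prb(\G^c)-\eps,\\
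\Prb(i\text{ is not lost})&\le Ce^{-c/\Lambda'}+\Prb(\G^c)+\eps .
\end{align*}
\end{lemma}

\begin{proof}
Both bounds are trivial if $\Lambda'>d^{0.01}$. Otherwise $N\le d^{0.28}$. We use $J$ blocks of $H$ visits, where
\[
(J,H)=\begin{cases}
\big(\lceil(\Lambda')^{1/3}\rceil,\ \lceil N/J\rceil^2\big)&\text{if }\Lambda'\ge1,\\
\big(\lceil\min\{1/\Lambda',d^{0.01}\}\rceil,\ N^2\big)&\text{if }\Lambda'<1 .
\end{cases}
\]
In both cases $JH\le Cd^{0.57}$ and $\pi JH^2/d\le16$. While $\alpha_{i,t}>0$, the class arrives with probability at least $q\delta\ge d^{-0.38}$ per step. By Chernoff's bound, on an overwhelming event it is either lost or makes at least $JH$ visits during $[t_0,t_1)$.

On $\G$, each of the first $JH$ of these visits has success probability at most $\frac12+b$, where
\[
b=C_2\big(\sqrt{\pi(t_0+JH)/d}+d^{-1/3}\big).
\]
Note that $b=o(1)$ and $b\sqrt H\le C$. On an enlarged probability space there are independent uniform variables $U_1,U_2,\dots$ such that the $k$th visit from time $t_0$ succeeds exactly when $U_k$ is at most the current accuracy. Its outcome is then at most the sign that equals $+1$ when $U_k\le\frac12+b$ and $-1$ otherwise.

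Call a block \emph{bad} if its $H$ signs sum to at most $-\sqrt H$. The blocks are independent, and each is bad with probability at least $c$. This follows from the Berry--Esseen theorem for large $H$, and by taking all signs negative for bounded $H$.

A stretch of visits whose outcomes sum to at most $-N$ takes the rate to $0$ from any level, since the cap at $1$ can only lower it. If $\Lambda'\ge1$, such a stretch occurs when all blocks are bad, which has probability at least $c^J$. This gives the first bound, and the second is trivial. If $\Lambda'<1$, one bad block suffices. This has probability at least $1-(1-c)^J$, which gives both bounds.
\end{proof}

\begin{lemma}[Retention]\label{lem:keep}
Let $\delta\le1/8$, let $s_0$ be a fixed time, and let $\zeta_t\in(0,1]$ be deterministic and nondecreasing for $t\ge s_0$. Cut $[s_0,\infty)$ into blocks $I_k=[s_k,s_{k+1})$ with $\sum_{t\in I_k}p_i\delta_t\zeta_t\in[1/8,1/4]$, and put $v_k=p_i\sum_{t\in I_k}\delta_t^2$. Suppose that on an event $\G$ we have $\alpha_{i,t}\ge3/8$ for $t\le s_0$, and $2\hat p_{i,t}-1\ge\zeta_t$ for every $t\ge s_0$ before the rate first falls below $1/4$. Then
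\[
\Prb(\G,\ i\text{ is not retained})\le2e^{-c/(v_0+\delta)}+2\sum_{k\ge1}e^{-c\zeta_{s_k}/\delta_{s_k}} .
\]
\end{lemma}

\begin{proof}
Let $M_t=\sum_{s<t}\delta_s(\chi_{i,s}-\E[\chi_{i,s}\mid\F_s])$. By Freedman's inequality, the bound
\begin{equation}\label{eq:block}
\max_{s_k\le t\le s_{k+1}}|M_t-M_{s_k}|\le1/32
\end{equation}
fails with probability at most $2e^{-c/(v_k+\delta_{s_k})}$. Also $v_k\le\delta_{s_k}/(4\zeta_{s_k})$. So it suffices to show that the class is almost surely retained if $\G$ and all the bounds \eqref{eq:block} hold.

Before the rate falls below $1/4$, the drift $\delta_tp_i\alpha_{i,t}(2\hat p_{i,t}-1)$ is at least $p_i\delta_t\zeta_t/4$. The sum of $\delta_t\chi_{i,t}$ is therefore nonnegative over a full block, at least $-1/32$ over an initial piece of a block, and at least $-2/32$ over any piece. Hence it is at least $-3/32$ over every interval in this period.

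Suppose that the rate first falls below $1/4$ at time $t$. Let $s$ be the last time in $[s_0,t)$ at which it equals $1$, or $s_0$ if there is none. The projection is inactive on $[s,t)$, so the sum over this interval is $\alpha_{i,t}-\alpha_{i,s}<-1/8$. This is a contradiction.

Finally, $M_t$ converges almost surely, while the drifts are nonnegative and have an infinite sum. So the rate equals $1$ at arbitrarily late times $s$. After such a time it stays at least $1-2\sup_{t\ge s}|M_t-M_s|$, and hence it converges to $1$.
\end{proof}

We will use this lemma together with the following bound, which comes from comparison with an integral:
\begin{equation}\label{eq:tail}
\sum_{t\ge0}e^{-x/\delta_t}\le CTe^{-x/\delta}\qquad\text{for }x\ge\delta .
\end{equation}

\begin{lemma}[Concave potentials]\label{lem:pot}
For every integer $s\le d$,
\begin{align}
\Prb\big(\alpha_{1,s}>0,\ \hat p_{1,t}\le\tfrac12+\tfrac{\delta}{64}\text{ for all }t<s\big)&\le2e^{-cs\delta^2},\label{eq:one}\\
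\Prb\big(\alpha_{1,s}\alpha_{-1,s}>0,\ \hat p_{1,t}+\hat p_{-1,t}\le1+\tfrac{\delta}{32}\text{ for all }t<s\big)&\le2e^{-cqs\delta^2}.\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
For $0<\rho\le1/2$ and $|x|\le1$, Taylor's theorem gives $(1+x)^\rho\le1+\rho x-\rho x^2/16$.

For \eqref{eq:two}, let $V_t=\alpha_{1,t}^{q/2}\alpha_{-1,t}^{p/2}$, so that $\min_i\alpha_{i,t}\le V_t\le1$. Let $\sigma$ be the minimum of $s$ and the first time at which a rate is zero or the accuracy condition fails. At most one class moves in each step, and the cap only lowers $V$. So for $t<\sigma$,
\begin{align*}
\E[V_{t+1}-V_t\mid\F_t]
&\le\frac{pq\delta}{2}V_t\Big[2(\hat p_{1,t}+\hat p_{-1,t}-1)-\frac{\delta}{16}\sum_i\frac1{\alpha_{i,t}}\Big]\\
&\le-\frac{pq\delta^2}{32}\cdot\frac{V_t}{\min_i\alpha_{i,t}}\le-\frac{q\delta^2}{64}.
\end{align*}
By optional stopping, $\E[\sigma-t\mid\F_t]\le64/(q\delta^2)$ on $\{\sigma\ge t\}$. By Markov's inequality, each further stretch of $\lceil128/(q\delta^2)\rceil$ steps is completed with conditional probability at most $1/2$. This bounds $\Prb(\sigma=s)$ as claimed.

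For \eqref{eq:one}, argue in the same way with $V_t=\alpha_{1,t}^{1/2}$. Its drift is at most
\[
\frac{p\delta}{2}V_t\Big[2\hat p_{1,t}-1-\frac{\delta}{16\alpha_{1,t}}\Big]\le-\frac{\delta^2}{128}.\qedhere
\]
\end{proof}

\section{Proofs of the Theorems}\label{sec:D}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Since $F_t(0)=1/2$, Lemma~\ref{lem:info} gives the hypothesis of Lemma~\ref{lem:loss} with $\pi=1$ and $\Prb(\G^c)\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
\emph{Bound \eqref{eq:a}.}
We may assume $\Lambda_i\ge1$. Then $N\ge d^{1/4}$, so $t_0\delta\le1/8$ and $qN\ge d^{0.15}$. By Lemma~\ref{lem:margin}(a), Lemma~\ref{lem:keep} applies on an overwhelming event with $s_0=t_0$ and
\[
\zeta_t=c_1\min\{\sqrt{\pi_ip_it/d},\,q\}.
\]
For $k\ge1$, the first $k$ blocks give $k/8\le p_i\delta s_k\zeta_{s_k}$. If $\zeta_{s_k}<c_1q$, then $p_is_k=d\zeta_{s_k}^2/(c_1^2\pi_i)$, and so $\zeta_{s_k}/\delta\ge c(k\Lambda_i)^{1/3}$. These blocks contribute at most
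\[
2\sum_{k\ge1}e^{-c(k\Lambda_i)^{1/3}}\le Ce^{-c\Lambda_i^{1/3}} .
\]
By \eqref{eq:tail}, the blocks with $\zeta_{s_k}=c_1q$ contribute at most $CTe^{-cqN}\le\eps$.

Split the block $I_0$ at $t_*=N^2\Lambda_i^{-1/3}/p_i$. We have $\zeta_{t_*}/\delta=c_1\min\{\Lambda_i^{1/3},qN\}$, and hence
\[
v_0+\delta\le p_i\delta^2t_*+\frac{\delta}{4\zeta_{t_*}}+\delta\le\frac{C}{\min\{\Lambda_i^{1/3},qN\}} .
\]
This proves \eqref{eq:a}.

\emph{Bound \eqref{eq:b}.}
If $\pi_i>1/2$, use Theorem~\ref{thm:all}. If $\pi_i\le1/2$, let $\G$ be the event that Lemma~\ref{lem:margin} holds and class $-i$ is retained. By \eqref{eq:a}, $\Prb(\G^c)\le Ce^{-c\Lambda^{1/3}}+\eps$. By Lemma~\ref{lem:margin}(b), Lemma~\ref{lem:loss} applies with $\pi=\pi_i$, and its second bound is \eqref{eq:b}.

\emph{Bound \eqref{eq:c}.}
For a class with $\pi_i\le1/2$, the first bound of Lemma~\ref{lem:loss} gives
\[
\Prb(i\text{ is lost})\ge c_3e^{-C_3\Lambda_*^{1/3}}-C_4e^{-c_4\Lambda^{1/3}}-\eps .
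\]
If the second term is at most half of the first, we are done. Otherwise $\Lambda^{1/3}\le C(1+\Lambda_*^{1/3})$, and \eqref{eq:c} follows from Theorem~\ref{thm:all}.

The last assertion follows from \eqref{eq:a}, \eqref{eq:c} and $\Lambda_*\asymp q^{|1-2\gamma|}\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
We may assume $q\Lambda\le1$, so that $\delta\ge d^{-0.275}$. Let $s=\lfloor\min\{d,c_5d\delta^2/q\}\rfloor$. By Chernoff's bound, $n_{-1,s}\le2qs+d^{1/3}$ on an overwhelming event. If also Lemma~\ref{lem:info} and the accuracy condition of the theorem hold, then for $t<s$,
\[
\hat p_{1,t}\le\hat p_{-1,t}+d^{-1/3}\le\tfrac12+C\big(\sqrt{c_5}\,\delta+d^{-1/3}\big)\le\tfrac12+\tfrac{\delta}{64},
\]
provided the constant $c_5$ is small. Now apply \eqref{eq:one}, noting that $s\delta^2\ge c\min\{d^{0.45},1/(q\Lambda)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
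For the first claim we may assume $\Lambda\le q$, so that $\delta\ge d^{-1/4}$. Let $s=\lfloor c_6d\delta^2\rfloor$ with $c_6$ small. By Lemma~\ref{lem:info}, on an overwhelming event, for all $t<s$,
\[
\hat p_{1,t}+\hat p_{-1,t}-1=F_t(\mu_1)-F_t(\mu_{-1})\le C\big(\sqrt{s/d}+d^{-1/3}\big)\le\delta/32 .
\]
The claim follows from \eqref{eq:two}, since $qs\delta^2\ge cq/\Lambda$.

For the converse, note that $N\ge(qd)^{1/4}\ge d^{0.225}$, so $t_0\delta=o(1)$. With large constants $A$ and $A'$, put
\[
\Delta=A\delta\log d=o(q),\qquad s=\max\{t_0,\lceil A'd\Delta^2\rceil\},\qquad
\tau_t=\begin{cases}-\Delta&\text{if }t<s,\\+\Delta&\text{if }t\ge s.\end{cases}
\]
The accuracies are $\hat p_{1,t}=\Phi(z_{1,t}-\tau_t)$ and $\hat p_{-1,t}=\Phi(z_{-1,t}+\tau_t)$. Work on the event of Lemma~\ref{lem:margin}. Until its own rate falls below $1/4$, each class has $z_{i,t}\ge0$ for $t\ge t_0$. As $\pi_1p_1\ge1/4$, the majority also has $z_{1,t}\ge2\Delta$ for $t\ge s$ in this period, if $A'$ is large.

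For the majority, Lemma~\ref{lem:keep} therefore applies with $s_0=t_0$ and $\zeta_t=\Delta/2$. Here $v_0\le\delta/(2\Delta)$, so by \eqref{eq:tail} the failure probability is at most $CTd^{-cA}$. This tends to zero if $A$ is large.

For the niche, the drift during $[t_0,s)$ is at least $-q\delta\Delta$ per step until the rate falls below $1/4$. We have
\[
q\delta\Delta(s-t_0)\le Cq\log^3d/\Lambda=o(1).
\]
The martingale part over this period has variance at most $q\delta^2(s-t_0)=o(1)$. By Kolmogorov's maximal inequality, with probability $1-o(1)$ the rate falls by only $o(1)$ over any interval before $s$, and so stays above $3/8$. Lemma~\ref{lem:keep} with $s_0=s$ and $\zeta_t=\Delta/2$ now shows that the niche is retained with probability $1-o(1)$.
\end{proof}

\end{document}
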